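# Which Clocks Accelerate? Continuized Nesterov Momentum Beyond the Poisson Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuized Nesterov method takes its gradient steps at the ticks of a Poisson clock, and accelerates on smooth strongly quasar-convex functions without any line search. We ask which other clocks have this property. For independent waiting times $D$ with a regular density, we give a complete answer: some tuning achieves the rate $\sqrt{\mu/L}$ if and only if the sine transform $\mathbb E[\sin(\omega D)]$ dominates a positive multiple of that of the exponential law. Memorylessness is therefore not needed: half-normal and triangular waiting times accelerate. Randomness is not enough either: uniform waiting times, and Gamma waiting times of any shape larger than one, do not. When the sine transform takes a negative value, the best rate over all tunings is exactly of order $(\mu/L)^{2/3}$. This happens for a Poisson clock with an arbitrarily short dead time, although that clock accelerates on strongly convex functions.

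**Keywords:** Non-Convex Optimization, Continuized Algorithms, Quasar-Convexity, Renewal Processes, Non-Acceleration

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=:f^*, \tag{P}$$
where $f$ has an $L$-Lipschitz gradient and is $(\tau,\mu)$-strongly quasar-convex. Write $\kappa=\mu/L$. On this non-convex class, gradient descent converges linearly at a rate of order $\kappa$.

Momentum improves this to $\sqrt\kappa$. The classical analyses, however, use a line search (Hinder et al., 2020) or restrict the negative curvature (Hermant et al., 2024; Gupta and Wojtowytsch, 2024). The continuized method of Even et al. (2021) needs neither, as Wang and Wibisono (2023) showed. Hermant et al. (2025) improved its constant and extended its guarantees.

### 1.1 The Continuized Method and its Poisson Clock

Let $0=T_0<T_1<\cdots$ be random times, called *ticks*, with gaps $D_k=T_k-T_{k-1}$. Two variables mix between ticks and take a gradient step at each tick:
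$$\begin{cases}dx_t=\eta(z_t-x_t)\,dt-\gamma\nabla f(x_{t^-})\,N(dt),\\ dz_t=\eta'(x_t-z_t)\,dt-\gamma'\nabla f(x_{t^-})\,N(dt),\end{cases}\qquad N=\sum_{k\ge1}\delta_{T_k}. \tag{CNE}$$
Put $a=\eta+\eta'$ and $h(s)=(1-e^{-as})/a$. Whatever the clock, the values $(\tilde x_k,\tilde z_k)$ at time $T_k$ are computed exactly by
$$\begin{cases}\tilde y_k=\tilde x_k+\eta h(D_{k+1})(\tilde z_k-\tilde x_k),\\ \tilde x_{k+1}=\tilde y_k-\gamma\nabla f(\tilde y_k),\\ \tilde z_{k+1}=\tilde z_k-\eta' h(D_{k+1})(\tilde z_k-\tilde x_k)-\gamma'\nabla f(\tilde y_k).\end{cases} \tag{CNA}$$

Existing analyses take exponential gaps. These satisfy Stein's identity
$$\mathbb E[\phi(D)-\phi(0)]=\mathbb E[\phi'(D)], \tag{1}$$
which replaces the convexity inequality between successive iterates. Zhang and Cutkosky (2024) use the same identity in non-smooth optimization. Since (1) characterizes the exponential law, these proofs say nothing about any other clock.

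Later work on the continuized method keeps the Poisson clock (Hermant, 2026; Hermant et al., 2026; Gbaguidi and Hermant, 2026). The closest question we know is a remark of Kuruzov et al. (2026), who leave open whether their clock has to be random. We ask *which* random clocks accelerate.

### 1.2 Contributions

The answer is given by the sine transform $\Sigma(\omega)=\mathbb E[\sin(\omega D)]$.

(i) We prove the rate $\sqrt\kappa$ for every clock with a density of bounded variation such that $\Sigma(\omega)\ge\delta\,\omega/(1+\omega^2)$ (Theorem 2). To our knowledge, this is the first accelerated guarantee for (CNA) on this class with a non-Poisson clock.

(ii) We prove that this condition is necessary when the density is absolutely continuous (Corollary 7). The obstruction holds for all tunings, from the usual initialization $x_0=z_0$.

(iii) When $\Sigma$ takes a negative value, we show that the best rate is of order $\kappa^{2/3}$, with matching bounds (Theorems 3 and 5).

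**Origin of the tools.** Correcting a Lyapunov function to absorb correlated noise is classical (Kushner, 1984). So is turning positivity in the frequency domain into dissipation (Megretski and Rantzer, 1997; Lessard et al., 2016). Homogeneous functions with an oscillating angular profile are standard examples of star-convexity (Lee and Valiant, 2016; Hermant et al., 2025, Figure 2). Goujaud et al. (2025) use rotating trajectories to rule out acceleration of the Heavy Ball method.

## 2 Assumptions and Notations

We fix $\tau\in(0,1]$ and take $0<\mu<L$. The letters $c,C$ denote positive constants that may depend on $\tau$ and on the clock, but not on $\mu$, $L$, $d$ or $f$. The imaginary unit is $\mathrm i$.

### 2.1 Geometrical Assumptions

**Assumption (Lip$_L$).** $\nabla f$ is $L$-Lipschitz.

**Assumption (SQC$_{\tau,\mu}$).** For a minimizer $x^*$ and all $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge\tau\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big).$$

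Let $\mathcal F$ be the set of functions, in all dimensions, that satisfy both. Our smoothness assumption is two-sided, whereas Hermant et al. (2025) bound the curvature only from above. Every $f\in\mathcal F$ satisfies (Hinder et al., 2020, Corollary 1)
$$f(x)-f^*\ge\frac{\tau\mu}{2(2-\tau)}\|x-x^*\|^2. \tag{2}$$

### 2.2 Renewal Clocks

A *clock* is an i.i.d. sequence of gaps $D_k>0$, distributed as $D$, with $\mathbb E[D]=1$ and some finite exponential moment. We write $\varphi(\omega)=\mathbb E[e^{\mathrm i\omega D}]$, so that $\Sigma=\operatorname{Im}\varphi$.

**Assumption (BV).** $D$ has a density $p$, extended by zero to $(-\infty,0)$, whose distributional derivative $dp$ is a measure with $\int e^{\alpha s}|dp|(s)<\infty$ for some $\alpha>0$.

**Assumption (SIN).** For some $\delta>0$ and all $\omega>0$, $\ \Sigma(\omega)\ge\delta\,\omega/(1+\omega^2)$.

The exponential law satisfies (SIN) with equality and $\delta=1$.

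### 2.3 The Rate of a Clock

A *tuning* is a choice of constants with $\eta>0$, $a>0$ and $0\le\gamma\le\gamma'$. In terms of $v=\eta(z-x)$ and $\beta=\eta(\gamma'-\gamma)$, (CNE) reads
$$\dot x=v,\quad \dot v=-av\ \text{ between ticks},\qquad (x,v)\mapsto(x-\gamma\nabla f(x),\,v-\beta\nabla f(x))\ \text{ at ticks}. \tag{3}$$

**Definition 1.** The *rate* $r^*(\kappa)$ of a clock is the supremum of the $r\in[0,1)$ for which there are a tuning and a finite constant $K_0$ such that
$$\mathbb E[f(\tilde x_k)-f^*]\le K_0(1-r)^k(f(x_0)-f^*) \tag{4}$$
for all $f\in\mathcal F$, all $x_0=z_0$ and all $k$. The clock *accelerates* if $\liminf_{\kappa\to0}r^*(\kappa)/\sqrt\kappa>0$.

The tuning and $K_0$ may depend arbitrarily on $\mu$, $L$, $\tau$, $r$ and the clock. By scaling, $r^*$ depends on $(\mu,L)$ only through $\kappa$. Every clock has $r^*(\kappa)\le5\sqrt\kappa$ (Lemma 10).

## 3 Acceleration without Memorylessness

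Let $\mathcal E(x,z)=f(x)-f^*+\frac\mu2\|z-x^*\|^2$. For $\rho\ge1$, consider the tuning
$$\gamma=\frac1{\rho L},\qquad\gamma'=\frac1{\rho\sqrt{\mu L}},\qquad\eta=\frac{\sqrt\kappa}{\rho},\qquad\eta'=\tau\eta. \tag{5}$$
For $\rho=1$ it is the tuning of Wang and Wibisono (2023).

**Theorem 2.** *Under (BV) and (SIN), there is $\rho_0$, depending only on $\tau$ and the clock, such that for $\rho\ge\rho_0$ the tuning (5) gives*
$$\mathbb E[\mathcal E(\tilde x_k,\tilde z_k)]\le3\Big(1-\frac{\tau}{3\rho}\sqrt\kappa\Big)^k\mathcal E(x_0,z_0) \tag{6}$$
*for all $f\in\mathcal F$, all $(x_0,z_0)$ and all $k$.*

By (2), this implies (4). Without (SIN), a density still yields a polynomial gain over gradient descent.

**Theorem 3.** *Under (BV), some tuning gives*
$$\mathbb E[\mathcal E(\tilde x_k,\tilde z_k)]\le3(1-c\,\kappa^{2/3})^k\,\mathcal E(x_0,z_0)$$
*for all $f\in\mathcal F$, all $(x_0,z_0)$ and all $k$.*

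**Comments.** The proofs are in Section 5. They replace $f(x)$ by an average of $f$ along the free trajectory ahead of $x$, weighted by the derivative $m$ of the renewal density. This restores an exact form of (1). For the Poisson clock, $m$ is the Dirac mass at zero.

A gradient step then lowers this average according to the correlation between the current gradient and the gradients ahead. Assumption (SIN) makes that correlation a positive definite quadratic form.

For comparison, convex functions tolerate every clock that is more regular than Poisson in the following sense.

**Proposition 4.** *Suppose that $\mathbb E[(D-t)_+]\le\mathbb P(D>t)$ for all $t\ge0$, which holds if the hazard rate is non-decreasing. Then, for $\rho$ large enough, the tuning (5) gives (6) for all convex $f\in\mathcal F$.*

## 4 Clocks that Prevent Acceleration

### 4.1 Limits on the Rate

We consider two ways in which a clock can fail. Neither requires a density.

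- **(A)** $\Sigma(\omega)<0$ for some $\omega>0$.
- **(B)** $\Sigma(\omega)=0$ for some $\omega>0$, or $\liminf_{t\downarrow0}\mathbb P(D\le t)/t=0$.

**Theorem 5.** *Under (A), $r^*(\kappa)\le C\kappa^{2/3}$. Under (B), $r^*(\kappa)=o(\sqrt\kappa)$ as $\kappa\to0$.*

Quadratic functions force a fast tuning to have a small friction $a$. The next result shows that these clocks are unstable at small friction.

**Proposition 6.** *Fix a clock and $c_0>0$. There is $\varepsilon_0>0$ with the following property. Suppose that*
$$\beta>0,\qquad(\gamma+\beta)L\le7,\qquad a+\sqrt{\mu\beta}\le\varepsilon_0(\beta L)^2,$$
*and that either (A) holds, or (B) holds and $\beta L\ge c_0$. Then*
$$\sup_{f\in\mathcal F,\ x_0=z_0\ne x^*,\ k\ge0}\ \frac{\mathbb E[f(\tilde x_k)-f^*]}{f(x_0)-f^*}=\infty .$$

In particular, under (A) or (B), the tuning (5) is unstable for every fixed $\rho$ once $\kappa$ is small. The functions used are $C^\infty$ and satisfy (SQC$_{1,\mu}$). The proofs are in Section 6.

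### 4.2 Characterization and Examples

**Corollary 7.** *Assume (BV), with $p$ absolutely continuous on $(0,\infty)$. The following are equivalent:*

1. *the clock accelerates;*
2. *(SIN) holds;*
3. *$p(0^+)>0$ and $\Sigma(\omega)>0$ for all $\omega>0$.*

*Proof.* As $\omega\to0$, $\Sigma(\omega)/\omega\to1$. As $\omega\to\infty$,
$$\omega\Sigma(\omega)=p(0^+)+\int_0^\infty p'(s)\cos(\omega s)\,ds\to p(0^+).$$
Since $\Sigma$ is continuous, 3 implies 2. Theorem 2 shows that 2 implies 1. If 3 fails, then (A) or (B) holds, and Theorem 5 rules out 1. ∎

In the following table, all laws are scaled to have mean one.

| Law of the gaps | Reason | $r^*(\kappa)$ |
|---|---|---|
| Half-normal, decreasing triangular, truncated exponential, finite mixture of exponentials | (SIN) | $\Theta(\kappa^{1/2})$ |
| Uniform on $[0,2]$ | $\Sigma(\pi)=0$ | $o(\kappa^{1/2})$ and $\Omega(\kappa^{2/3})$ |
| Gamma of shape in $(1,2]$ | $p(0^+)=0$ | $o(\kappa^{1/2})$ and $\Omega(\kappa^{2/3})$ |
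| Gamma of shape $q>2$ | $\arg\varphi=q\arctan(\omega/q)$ passes $\pi$ | $\Theta(\kappa^{2/3})$ |
| Exponential plus a fixed dead time | $\arg\varphi$ is unbounded | $\Theta(\kappa^{2/3})$ |

In the first row, $-dp$ is a positive measure on $(0,\infty)$ with a non-zero absolutely continuous part. Then (SIN) follows from $\omega\Sigma(\omega)=\int_{(0,\infty)}(1-\cos\omega s)(-dp)(s)$. The other four rows have non-decreasing hazard rates. By Proposition 4, their failure is caused by non-convexity alone.

**Remark.** The negative results concern dimension-free bounds in expectation for (CNA) with constant parameters. We do not determine the exact order of $r^*$ in the second and third rows.

## 5 Convergence Proofs

We take $x^*=0$ and $f^*=0$. All tunings in this section have the form
$$\eta=\sqrt{\mu\beta_0},\qquad\eta'=\tau\eta,\qquad\gamma'=\sqrt{\beta_0/\mu},\qquad\beta_0\le\gamma\le\min(1/L,\gamma').$$
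Put $\varepsilon=\sqrt{L\beta_0}$. Then $0\le\beta\le\beta_0$, $a\le2\eta$ and $\eta\le\varepsilon\le1$. The tuning (5) has $\beta_0=1/(\rho^2L)$ and $\varepsilon=L\gamma=1/\rho$.

### 5.1 One Step with an Arbitrary Clock

**Setting.** Fix a state $(x,z)$ and write $\mathcal E=\mathcal E(x,z)$. Without ticks, it would follow
$$x(s)=x+h(s)v,\qquad z(s)=z-\tau h(s)v.$$
Define $\phi(s)=f(x(s))$, $G(s)=\nabla f(x(s))$ and $g=G(D)$. A superscript $+$ denotes the same objects for the state after the next tick. By (3),
$$x^+(s)=x(D+s)-(\gamma+\beta h(s))\,g. \tag{7}$$

**Computations.** By (2), $\|v\|^2\le C\beta_0\mathcal E$. Using $h(s)\le s$ and $\|\nabla f\|^2\le2Lf$, we obtain
$$|\phi(s)-\phi(0)|+\mu\big|\|x(s)\|^2-\|x\|^2\big|\le C\varepsilon(1+s^2)\mathcal E,\qquad\|G(s)\|^2\le CL(1+s^2)\mathcal E. \tag{8}$$
Since $|h(s)-s|\le\eta s^2$ and $2\langle z,x-z\rangle\le\|x\|^2-\|z\|^2$,
$$\tfrac\mu2\|z(s)\|^2\le\tfrac\mu2\|z\|^2+s\tau\eta\,\tfrac\mu2(\|x\|^2-\|z\|^2)+C\eta^2s^2\mathcal E.$$
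At the tick, the relations $\mu\gamma'=\eta$ and $\eta z(D)=\eta x(D)+\dot x(D)$ give
$$\tfrac\mu2\|z^+\|^2=\tfrac\mu2\|z(D)\|^2-\eta\langle g,x(D)\rangle-\phi'(D)+\tfrac{\beta_0}2\|g\|^2.$$
We apply (SQC$_{\tau,\mu}$) at $x(D)$, then (8), and use $\mathbb E[D]=1$:
$$\mathbb E\big[\tfrac\mu2\|z^+\|^2\big]\le\tfrac\mu2\|z\|^2-(\tau-C\varepsilon)\eta\,\mathcal E-\mathbb E[\phi'(D)]+\tfrac{\beta_0}2\mathbb E\|g\|^2. \tag{9}$$

**Proof of Proposition 4.** The descent lemma gives $f(x^+)\le\phi(D)-\frac\gamma2\|g\|^2$, which absorbs the last term of (9). By convexity, $j(s)=\langle G(s),v\rangle$ is non-decreasing. Hence
$$\mathbb E\Big[\int_0^Dj(s)\,ds-j(D)\Big]=\int_0^\infty\big(\mathbb E[(D-t)_+]-\mathbb P(D>t)\big)j'(t)\,dt\le0.$$
Moreover, $\phi'(s)=e^{-as}j(s)$ differs from $j(s)$ by at most $C\eta\varepsilon(1+s^2)\mathcal E$. Thus $\mathbb E[\mathcal E^+]\le(1-(\tau-C\varepsilon)\eta)\mathcal E$, and it suffices to take $\rho$ large. ∎

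### 5.2 A Renewal Form of Stein's Identity

Assume (BV), and let $u=\sum_{k\ge1}p^{*k}$ be the renewal density. The next lemma is proved in Appendix A.1.

**Lemma 8.** *The distributional derivative $m=du$ is a signed measure on $[0,\infty)$ of total mass one, and $m=dp+p*m$. For some $\alpha_0>0$,*
$$\int e^{\alpha_0s}|m|(ds)<\infty,\qquad p(t)+|u(t)-1|\le Ce^{-\alpha_0t}\quad(t\ge0).$$
*Under (SIN), $\int\cos(\omega s)\,m(ds)\ge\delta/5$ for all real $\omega$.*

Integrating $\phi$ against $m=dp+p*m$ gives our substitute for (1):
$$\mathbb E\int\phi(D+s)\,m(ds)-\int\phi(s)\,m(ds)=\mathbb E[\phi'(D)]. \tag{10}$$
Define
$$V=\int\phi(s)\,m(ds)+\frac\mu2\|z\|^2,\qquad\psi_G(t)=\int\langle G(t),G(t+s)\rangle\,m(ds).$$
By (8), $|V-\mathcal E|\le C\varepsilon\mathcal E$. By (7) and (Lip$_L$),
$$\big|\phi^+(s)-\phi(D+s)+(\gamma+\beta h(s))\langle g,G(D+s)\rangle\big|\le\tfrac L2\gamma^2(1+s)^2\|g\|^2.$$
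We integrate this expansion against $m$, apply Young's inequality to the term in $\beta$, and add (9). The terms $\mathbb E[\phi'(D)]$ cancel by (10). For $\varepsilon$ below a constant,
$$\mathbb E[V^+]\le V-\frac{\tau\eta}2\mathcal E-\gamma\,\mathbb E[\psi_G(D)]+C(L\gamma^2+\beta_0)\,\mathcal R, \tag{11}$$
where
$$\mathcal R=\mathbb E\|g\|^2+\mathbb E\int\|G(D+s)\|^2\,|m|(ds).$$

### 5.3 Proof of Theorem 3

We have $\|G(D+s)-g\|\le Ls\|v\|$, and $m$ has mass one. Therefore
$$\psi_G(D)\ge\tfrac12\|g\|^2-CL^2\|v\|^2,\qquad\mathcal R\le C\big(\mathbb E\|g\|^2+L^2\|v\|^2\big).$$

**Parameter tuning.** Take $\gamma=\Lambda\beta_0$ and $L\beta_0=c_1\kappa^{1/3}$, with $c_1\le\Lambda^{-2}$. Then $L\gamma^2+\beta_0\le2\gamma/\Lambda$. For a large constant $\Lambda$, the total coefficient of $\mathbb E\|g\|^2$ in (11) is negative. Since $\eta=\sqrt{c_1}\,\kappa^{2/3}$ and $\|v\|^2\le C\beta_0\mathcal E$,
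$$\mathbb E[V^+]\le V-\Big(\frac\tau2\sqrt{c_1}-C\Lambda c_1^2\Big)\kappa^{2/3}\mathcal E.$$
For small $c_1$, the bracket is positive and $\frac12\mathcal E\le V\le\frac32\mathcal E$. Iterating proves the theorem. ∎

### 5.4 Proof of Theorem 2

The term $\mathbb E[\psi_G(D)]$ can be negative. We exchange it for a long average of $\psi_G$, which is positive.

**Positivity.** Fix $\alpha\in(0,\alpha_0/2]$ such that $\int(e^{\alpha s/2}-1)|m|(ds)\le\delta/10$. Set
$$\|G\|_*^2=\int_0^\infty e^{-\alpha t}\|G(t)\|^2dt.$$
Let $\widehat G$ be the Fourier transform of $e^{-\alpha t/2}G(t)\mathbf 1_{t\ge0}$. Plancherel's formula and Lemma 8 give
$$\int_0^\infty e^{-\alpha t}\psi_G(t)\,dt=\frac1{2\pi}\int\|\widehat G(\omega)\|^2\int e^{\alpha s/2}\cos(\omega s)\,m(ds)\,d\omega\ \ge\ \frac\delta{10}\|G\|_*^2. \tag{12}$$

**A second corrector.** On $[0,\infty)$, let $e(t)=\alpha e^{-\alpha t}$ and $\varpi=e+e*u-u$. Lemma 8 gives $|\varpi(t)|\le Ce^{-\alpha t}$. The renewal equation $u=p+p*u$ gives $p*\varpi-\varpi=p-e$. Define
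$$Q(G)=\int_0^\infty\varpi(t)\psi_G(t)\,dt.$$
By the Cauchy–Schwarz inequality, $Q$ comes from a bilinear form that is bounded for $\|\cdot\|_*$. By (12),
$$\mathbb E[Q(G(D+\cdot))]-Q(G)-\mathbb E[\psi_G(D)]=-\int_0^\infty e(t)\psi_G(t)\,dt\le-c\|G\|_*^2. \tag{13}$$

**Error terms.** The bound on $p$ in Lemma 8 gives
$$\mathbb E\|G(D+s)\|^2\le Ce^{\alpha s}\|G\|_*^2,\qquad\mathbb E\|G(D+\cdot)\|_*^2\le C\|G\|_*^2.$$
In particular, $\mathcal R\le C\|G\|_*^2$. By (7), $\|G^+-G(D+\cdot)\|_*\le CL\gamma\|g\|$. Hence
$$\mathbb E\big|Q(G^+)-Q(G(D+\cdot))\big|\le CL\gamma\|G\|_*^2. \tag{14}$$

**Conclusion.** Let $W=V+\gamma Q(G)$, which is a function of the state. Combining (11), (13) and (14),
$$\mathbb E[W^+]\le W-\frac{\tau\eta}2\mathcal E-\gamma\Big(c-C\big(L\gamma+\beta_0/\gamma\big)\Big)\|G\|_*^2.$$
For the tuning (5), $L\gamma=\beta_0/\gamma=1/\rho$, and (8) gives $|W-\mathcal E|\le C\mathcal E/\rho$. So for large $\rho$ we have $\frac12\mathcal E\le W\le\frac32\mathcal E$ and $\mathbb E[W^+]\le(1-\tau\eta/3)W$. This proves (6). ∎

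## 6 Divergence Proofs

We send the trajectory through small ripples. A ripple displaces it sideways at one tick, and that displacement produces a forward or backward force at later ticks. Under (A) or (B), the ripples can be shaped so that the mean force points forward.

Quasar-convexity constrains only the radial derivative. We therefore orient the force tangentially, and it drives the trajectory outward along a logarithmic spiral.

### 6.1 The Mean Force of a Ripple

Fix $\vartheta_0\in[0,1]$ and set $A(t)=1-\vartheta_0+\vartheta_0t$. Let $b,K\in C_c^\infty(\mathbb R)$ be supported in a compact interval $\mathcal S$ of length $B$, and put $R=2B+1$. In this section, constants may also depend on $b$ and $K$.

Extend the clock to negative indices with i.i.d. gaps. Given a tick $k$, a phase $s\in\mathcal S$ and a speed $\sigma\ge1/2$, put $s_i=s-\sigma(T_k-T_i)$ and solve the triangular system
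$$Y_i=-\sum_{i'<i}A(T_i-T_{i'})\big(b(s_{i'})+K(s_{i'})Y_{i'}\big),\qquad i\le k. \tag{15}$$
Here $Y_i$ models the sideways displacement. The force and its mean are
$$H_k(\sigma)=-\int_{\mathcal S}\Big(b'(s)Y_k+\frac12K'(s)Y_k^2\Big)ds,\qquad F(\sigma)=\mathbb E[H_0(\sigma)]. \tag{16}$$

Let $M_k$ be the number of $i<k$ with $T_k-T_i\le R$. Only these ticks contribute to (15). A triangular system of size $M$ with bounded coefficients has a solution that is bounded by $Ce^{CM}$ and is $Ce^{CM}$-Lipschitz in the coefficients.

We can thus fix $C_0\ge1$ and set $Z_k=D_k+e^{C_0M_k}$ so that $CZ_k$ bounds $|Y_k|$, $Y_k^2$, their Lipschitz constants, $|H_k|$ and $|H_k'|$.

For every $t>0$, $\mathbb P(M_k\ge j)\le e^{tR}(\mathbb E e^{-tD})^j$, and $\mathbb Ee^{-tD}\to0$ as $t\to\infty$. So $M_k$ has all exponential moments and $Z_k$ has all moments. Consequently $F$ is $C^1$. Also $F(\sigma)\to0$ as $\sigma\to\infty$, because $H_0(\sigma)=0$ when $\sigma D_0>B$.

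**Lemma 9.** *There are $b,K$ with $F(1)=2$ and $F'(1)<0$ in each of the following cases:*

1. *under (A), for every $\vartheta_0$, with $K=0$;*
2. *under (B), for every $\vartheta_0>0$, with $\|K\|_\infty$ as small as we wish.*

The proof is in Appendix A.2.

### 6.2 Proof of Proposition 6

**Setting.** Write $\bar\gamma=\gamma+\beta$. Consider a sequence of parameters that satisfies the hypotheses with $\varepsilon_0$ replaced by $\varepsilon^3\to0$, and along which $\beta/\bar\gamma\to\vartheta_0$. By compactness, it is enough to prove the conclusion far along any such sequence. All $o(1)$ terms refer to this limit. They are uniform in the tick index and in the integer $J$ introduced below.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y$ on $[-1,1]$, and take $b,K$ from Lemma 9. In case (B) we have $\vartheta_0\ge c_0/7$, and we require $\|K\|_\infty\|(\chi^2)''\|_\infty\le c_0$.

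Let $\zeta_*=1+\mathrm i$ and $X(\zeta)=-\zeta^2+\mathrm iF(\operatorname{Im}\zeta)$, so that $X(\zeta_*)=0$. Fix $\delta_1\in(0,1/8]$ such that $F$ decreases on $[1-\delta_1,1+\delta_1]$. For $|\zeta-\zeta_*|\le\delta_1$ and $\sigma=\operatorname{Im}\zeta$,
$$\operatorname{Re}\big[\overline{(\zeta-\zeta_*)}X(\zeta)\big]=-|\zeta-\zeta_*|^2\operatorname{Re}(\zeta+\zeta_*)+(\sigma-1)(F(\sigma)-F(1))\le-|\zeta-\zeta_*|^2. \tag{17}$$

Finally, fix a small constant $\theta\in(0,1/4]$, specified in Step 4. Constants that depend on $\theta$ will occur only inside $o(1)$ terms.

**Step 1: the function.** Set $n=(\varepsilon\beta L)^{-2}$, which tends to infinity. Choose $\ell\in[\varepsilon,2\varepsilon]$ with $2\pi n/\ell\in\mathbb N$, and put
$$\alpha^2=\frac{\bar\gamma}{\beta\ell n},\qquad\lambda=\frac{\sqrt\varepsilon}{\beta n^2}.$$
The hypotheses give
$$na\le\varepsilon,\quad\mu=o(\lambda),\quad\frac1{\beta n^2}=o(L),\quad\frac\alpha{\bar\gamma}\le\sqrt\varepsilon L,\quad\alpha^2\le\frac7{\sqrt n},\quad\frac{\bar\gamma}{\beta n}\le\frac1{\sqrt n}. \tag{18}$$

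We use the following smooth auxiliary functions.

- For $\nu\in\mathbb N$, $\pi_\nu\ge0$ is supported in $[\nu-\frac23,\nu+\frac23]\cap[\frac\theta8,\infty)$. The derivatives are bounded uniformly in $\nu$, and $\sum_\nu\pi_\nu^2\le1$ with equality on $[\frac\theta4,\infty)$.
- $\bar\pi$ takes values in $[0,1]$, is supported in $[-1,1]$, and equals one on $[-\frac34,\frac34]$.
- $\chi_1$ is supported in $[\frac14,2]$ and equals one on $[\frac12,\frac32]$.
- $\Xi$ is compactly supported in the open unit disc of $\mathbb C$. Near the segment $\{1+t\zeta_*:-\frac12\le t\le0\}$, it depends only on the coordinate $t$ along the segment. It equals one at $t=-\frac12$, has negative derivative on $[-\frac12,-\frac14)$, and vanishes for $t\ge-\frac14$.

Fix $J\ge1$. The variable is $x=(w,\xi,q)$, where $w\in\mathbb C\simeq\mathbb R^2$, $\xi\in\mathbb R$, and $q$ has real coordinates $q_{j\nu}$ for $0\le j<2\pi n/\ell$ and $0\le\nu\le J$. Write
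$$\varrho=\log|w|,\qquad s=n\arg w,\qquad y_{j\nu}=\frac{n\,q_{j\nu}}{\ell|w|}.$$
We regard $b$ and $K$ as functions on $\mathbb R/2\pi n\mathbb Z$ and define
$$P=\frac{\ell^2|w|^2}{\bar\gamma n^2}\sum_{j,\nu}\Big[\alpha\,\pi_\nu(\varrho)\,b(s-j\ell)\,\chi(y_{j\nu})+\frac12\bar\pi(\varrho-\nu)\,K(s-j\ell)\,\chi(y_{j\nu})^2\Big],$$
$$f(x)=\frac\lambda2\|x\|^2+P(w,q)+\frac{\Xi(w)\chi_1(\varepsilon\xi)}{\beta n^2}.$$
The function $f$ is $C^\infty$, since $P$ vanishes near $w=0$. Call $(j,\nu)$ *active* at $w$ if $s-j\ell\in\mathcal S$ modulo $2\pi n$ and $|\varrho-\nu|\le1$. Only active indices contribute to $P$ and its derivatives, and there are $O(1/\ell)$ of them.

*Smoothness.* By (18), $\alpha/\bar\gamma=o(L)$. If $K\ne0$, then $1/\bar\gamma\le L/c_0$. A derivative in $w$ costs a factor $O(n/|w|)$, and a derivative in $q_{j\nu}$ costs $O(n/(\ell|w|))$. The blocks of $\nabla^2P$ are therefore bounded as follows.

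- The $ww$ block is a sum of $O(1/\ell)$ terms of size $O(\ell^2L)$.
- The $wq$ block has $O(1/\ell)$ non-zero entries, each of size $O(\ell L)$.
- The $qq$ block is diagonal, with entries at most $L/2+o(L)$ in absolute value.

The other two terms of $f$ have Hessians of norm $o(L)$. So (Lip$_L$) holds.

*Quasar-convexity.* The variables $s$ and $y_{j\nu}$ are constant on rays from the origin. Hence
$$|P|+|\langle\nabla P,x\rangle|=O\Big(\frac{\ell|w|^2}{\bar\gamma n^2}\Big)=o(\lambda)\|x\|^2.$$
The last term of $f$ obeys the same bound $o(\lambda)\|x\|^2$, because $\xi\ge1/(4\varepsilon)$ on its support. Thus $f\ge\frac\lambda4\|x\|^2$ and $\langle\nabla f,x\rangle-f\ge\frac\mu2\|x\|^2$. So $f$ satisfies (SQC$_{1,\mu}$) with $x^*=0$ and $f^*=0$, and $f\in\mathcal F$.

**Step 2: launching from rest.** Start with $v=0$, $w=1-\zeta_*/2$, $\xi=1/\varepsilon$ and $q=0$. The value $f(x_0)$ does not depend on $J$.

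While $\varrho<\theta/8$, the variable $q$ stays at rest and $\nabla P=0$. Let $U_k$ be the value of $(w,\varepsilon\xi)$ after tick $k$, and let $U_k'$ be $n$ times its velocity. As long as these remain bounded and $\varepsilon\xi\in[\frac12,\frac32]$, (3) and (18) give
$$n(U_k-U_{k-1})=D_kU'_{k-1}+o(1)(1+D_k^2),$$
$$n(U'_k-U'_{k-1})=-(\nabla\Xi(w_{k-1}),0)+o(1)(1+D_k^2).$$
This is an Euler scheme for $\ddot w=-\nabla\Xi(w)$, $\ddot\xi=0$. By the law of large numbers, $\max_{k\le Cn}|T_k-k|=o(n)$ in probability. Summation by parts and Grönwall's lemma then give convergence of the scheme in probability, uniformly on bounded intervals of $k/n$.

The limit path slides along the segment. By conservation of energy, it reaches $w=1$ at some time $t_0$ with velocity $\zeta_*$. So, with probability at least $1/2$, at tick $\lfloor t_0n\rfloor$ we have
$$w=1+o(1),\qquad n\dot w=\zeta_*+o(1),\qquad q=\dot q=0.$$
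We work on this event and renumber this tick as $0$. From now on, $M_k$, $Z_k$ and $H_k$ use only ticks of non-negative index.

**Step 3: one tick.** Let $\zeta=n\dot w/w$, and let $\zeta_k$ be its value just after tick $k$. We follow $s$ as a real number. Between ticks, $n\varrho+\mathrm is$ moves with velocity $\zeta$, and
$$\dot\zeta=-a\zeta-\zeta^2/n.$$
Write the $w$-gradient at $T_k^-$ as $\nabla_wf=\Gamma_kw/(\beta n^2)$, with $\Gamma_k\in\mathbb C$. The tick acts by
$$w\mapsto\Big(1-\frac{\gamma\Gamma_k}{\beta n^2}\Big)w,\qquad\zeta\mapsto\Big(1-\frac{\gamma\Gamma_k}{\beta n^2}\Big)^{-1}\Big(\zeta-\frac{\Gamma_k}n\Big). \tag{19}$$
Let $\Pi_k\in[0,1]$ be the value of $\sum_{\nu\le J}\pi_\nu(\varrho)^2$ at $T_k^-$.

*Claim. Suppose that $Z_i\le n^{1/10}$ for $1\le i\le k$, and that $|\zeta_i-\zeta_*|\le\frac14$ for $0\le i<k$. Then $|y_{j\nu}|<1$ for all active indices at $T_k^-$, and*
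$$\Gamma_k=-\mathrm i\,\Pi_kH_k(\operatorname{Im}\zeta_{k-1})+o(1)Z_k, \tag{20}$$
$$n(\zeta_k-\zeta_{k-1})=-\zeta_{k-1}^2D_k+\mathrm i\,\Pi_kH_k(\operatorname{Im}\zeta_{k-1})+o(1)Z_k. \tag{21}$$

We argue by induction on $k$. From earlier ticks we use only the bounds $|y_{j\nu}|<1$ for active indices and $|\Gamma_i|\le CZ_i$, so the $o(1)$ terms do not accumulate.

*Motion of $w$.* By (18) and (19), each earlier tick moves $n\varrho+\mathrm is$ by $O(n^{-2/5})$. A time window of length $R$ contains at most $n^{1/10}$ ticks. Between ticks, $|\zeta-\zeta_*|\le\frac13$. Hence, over any interval of duration $t$ before $T_k$,
$$\text{the increments of }s\text{ and of }n\varrho\text{ lie in }\big[\tfrac t2-o(1),\ \tfrac{3t}2+o(1)\big]. \tag{22}$$
In particular, the trajectory does not return to the support of $\Xi$.

*Each ripple is crossed once.* Suppose that $(j,\nu)$ is active at both $T_i^-$ and $T_k^-$. Then $\varrho$ has increased by at most $2$, so $T_k-T_i\le4n+1$ by (22). Thus $s$ has increased by at most $6n+2<2\pi n-B$, and no full turn has occurred. Therefore $s$ has increased by at most $B$, and $T_k-T_i\le R$.

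*Sideways response.* An index active at $T_k^-$ thus had $q_{j\nu}=\dot q_{j\nu}=0$ before time $T_k-R$. By (3),
$$y_{j\nu}(T_k^-)=-\sum_{T_k-R\le T_i<T_k}\frac{\gamma+\beta h(T_k-T_i)}{\bar\gamma}\,\frac{|w(T_i^-)|}{|w(T_k^-)|}\Big[\alpha\pi_\nu b+(\bar\pi K+\bar\gamma\lambda)\,y_{j\nu}\Big](T_i^-).$$
The same formula holds at the earlier ticks of this window.

Put $\sigma=\operatorname{Im}\zeta_{k-1}$. Within the window, $\varrho$ varies by $O(1/n)$, and $s(T_k^-)-s(T_i^-)=\sigma(T_k-T_i)+o(1)$. The first fraction equals $A(T_k-T_i)+o(1)$, and $\bar\gamma\lambda=o(1)$. Either $\pi_\nu$ vanishes throughout the window, and then $y_{j\nu}=0$, or $\bar\pi=1$ throughout it.

Thus $y_{j\nu}/\alpha$ solves (15) with source multiplied by $\pi_\nu$, up to $o(1)$ errors in the coefficients. Evaluating $Y_k$ at the phase $s(T_k^-)-j\ell$, we get
$$y_{j\nu}=\alpha\big(\pi_\nu Y_k+o(1)Z_k\big),\qquad y_{j\nu}^2=\alpha^2\big(\pi_\nu^2Y_k^2+o(1)Z_k\big).$$
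Since $\alpha=O(n^{-1/4})$, this gives $|y_{j\nu}|<1$.

*Force on $w$.* We have $\nabla_wP=w|w|^{-2}(\partial_\varrho+\mathrm in\,\partial_s)P$. The term $\lambda w$ contributes $\sqrt\varepsilon$ to $\Gamma_k$, and $\partial_\varrho P$ contributes $O(Z_k/n)$. Since $\ell\alpha^2/\bar\gamma=1/(\beta n)$, the contribution of $\partial_sP$ is
$$\mathrm i\,\Pi_k\,\ell\sum_j\Big(b'Y_k+\frac12K'Y_k^2\Big)(s-j\ell)+o(1)Z_k.$$
This contains a Riemann sum for the integral in (16), with error $O(\ell Z_k)$. We obtain (20). Equation (21) follows from (19), (20), the equation for $\dot\zeta$ and (18). The claim is proved.

**Step 4: following the spiral.** Divide the ticks into epochs of $N=\lceil\theta n\rceil$ ticks. Complete the gaps of each epoch with an independent fictitious past. This defines stationary ergodic versions $\hat M_k,\hat Z_k,\hat H_k$. Call the epoch *good* if
$$\max_k\hat Z_k\le n^{1/25},\qquad\sum_k\hat Z_k\le CN,\qquad\Big|\sum_kD_k-N\Big|+\sup_{\sigma\in[\frac12,\frac32]}\Big|\sum_k\hat H_k(\sigma)-NF(\sigma)\Big|\le\varepsilon'N.$$
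Epochs are good independently of each other and of the launch. For a suitable $\varepsilon'\to0$, each is good with probability $1-o(1)$. This follows from Markov's inequality and the ergodic theorem. The convergence is uniform in $\sigma$ because $|\hat H_k'|\le C\hat Z_k$.

Suppose that the first $J$ epochs are good. Then $M_k$ is at most $\hat M_k$ plus the last value of $\hat M$ in the previous epoch, so $Z_k\le n^{1/10}$. The true and stationary variables agree except during the first $R$ time units of an epoch. These exceptions change the sums above by $O(n^{1/5})=o(N)$.

Consider one of these epochs, starting from $\zeta$ with $|\zeta-\zeta_*|\le\delta_1$. By (21) and induction on $k$, we have $|\zeta_k-\zeta|\le C\theta$ throughout it, with $C$ independent of $\theta$. We take $C\theta\le\delta_1/2$, so that the claim keeps applying. By (22), the epoch increases $\varrho$ by an amount between $\theta/3$ and $2\theta$.

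The first epoch starts at $\zeta_*+o(1)$, so it ends within $\delta_1$ of $\zeta_*$. During the later epochs, $\varrho\in[\theta/4,J]$ and hence $\Pi_k=1$. Summing (21), such an epoch ends at
$$\zeta+\theta X(\zeta)+O(\theta^2)+o(1).$$
We have $|X(\zeta)|\le C|\zeta-\zeta_*|$. By (17), the distance from this point to $\zeta_*$ is therefore at most
$$(1-\theta/2)\delta_1+C\theta^2+o(1)\le\delta_1,$$
provided $\theta$ was fixed small enough. The argument thus continues through all $J$ epochs.

**Conclusion.** Far along the sequence, each epoch is good with probability at least $e^{-\theta/3}$. At the deterministic index $k=\lfloor t_0n\rfloor+JN$ of the original numbering,
$$\mathbb E[f(\tilde x_k)]\ge\frac12e^{-J\theta/3}\cdot\frac\lambda4\,e^{2J\theta/3-o(1)}.$$
We fix the parameters and let $J\to\infty$. Since $f(x_0)$ does not depend on $J$, the proposition follows. ∎

### 6.3 Proof of Theorem 5

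The next lemma is proved in Appendix A.3.

**Lemma 10.** *If (4) holds, then $r\le5\sqrt\kappa$. If moreover $r\ge C\kappa$, for a constant $C$ depending only on the clock, then*
$$(\gamma+\beta)L\le7,\qquad\beta L\ge\frac{r^2}{8\kappa},\qquad a+\sqrt{\mu\beta}\le\frac{128\,\kappa^2}{r^3}(\beta L)^2.$$

Assume (A). If (4) held with $r$ larger than a sufficiently large multiple of $\kappa^{2/3}$, Lemma 10 would give the hypotheses of Proposition 6. Its conclusion contradicts (4).

Assume (B) and fix $c>0$. If (4) held with $r\ge c\sqrt\kappa$ and $\kappa$ small enough, the same contradiction would arise with $c_0=c^2/8$. Hence $r^*(\kappa)=o(\sqrt\kappa)$. ∎

## Appendix A. Technical Lemmas

### A.1 Proof of Lemma 8

We use the exponential form of Stone's renewal theorem (Asmussen, 2003, Section VII.2). It states that, if the gaps have a density, mean one and an exponential moment, then $\int_0^\infty e^{\alpha t}|u(t)-1|\,dt<\infty$ for some $\alpha>0$.

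Differentiating $u=p+p*u$ gives both $m=dp+p*m$ and
$$m=dp+dp*(u-\mathbf 1_{\mathbb R_+})+p\,dt.$$
So $|m|$ has an exponential moment. Since $dp$ has mass zero, $m$ has mass one. The pointwise bounds follow from $p(t)=-dp((t,\infty))$ and $u(t)-1=-m((t,\infty))$.

For $\omega\ne0$, the Fourier transform of $m$ is $-\mathrm i\omega\varphi/(1-\varphi)$. Its real part is
$$\int\cos(\omega s)\,m(ds)=\frac{\omega\Sigma(\omega)}{|1-\varphi(\omega)|^2}.$$
We conclude with $|1-\varphi(\omega)|^2\le\min(\omega^2,4)\le5\omega^2/(1+\omega^2)$, and by continuity at $\omega=0$. ∎

### A.2 Proof of Lemma 9

It is enough to obtain $F(1)>0$. Indeed, $F$ tends to zero at infinity, so there is then $\sigma_*>1$ with $F(\sigma_*)>0>F'(\sigma_*)$. Replacing $b(s),K(s)$ by $b(\sigma_*s),K(\sigma_*s)$ replaces $F(\sigma)$ by $F(\sigma_*\sigma)$. Finally, $F$ is quadratic in $b$, so we can normalize $F(1)=2$.

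**The sine transform is negative or zero at some $\omega>0$.** Take $K=0$, and let $\mathcal U$ be the sum of the laws of $T_1,T_2,\dots$. Then
$$F(1)=\int A(t)\Big(\int b(s)b'(s+t)\,ds\Big)\mathcal U(dt).$$
For $\varsigma>0$ and $b(s)=e^{-\varsigma s}\sin(\omega s)\mathbf 1_{s\ge0}$, the inner integral equals $-\frac\omega{4\varsigma}e^{-\varsigma t}\sin(\omega t)$. We approximate this $b$ by $C_c^\infty$ functions in the norm $(\int e^{\varsigma|s|}(b^2+b'^2)\,ds)^{1/2}$. This changes the inner integral by an arbitrarily small multiple of $e^{-\varsigma t/2}$. So it suffices to find $\varsigma>0$ with
$$I(\varsigma):=\int A(t)e^{-\varsigma t}\sin(\omega t)\,\mathcal U(dt)<0.$$

Suppose that $I\ge0$ everywhere. Since $\int_0^\infty A(t)e^{-A(t)x}dx=1$, Fubini's theorem gives
$$\int_0^\infty e^{-(1-\vartheta_0)x}I(\varsigma+\vartheta_0x)\,dx=\int e^{-\varsigma t}\sin(\omega t)\,\mathcal U(dt)=\frac{\mathbb E[e^{-\varsigma D}\sin\omega D]}{|1-\varphi(\omega+\mathrm i\varsigma)|^2}. \tag{23}$$
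If $\Sigma(\omega)<0$, the right side is negative for small $\varsigma$, a contradiction. This settles case (A).

Now let $\Sigma\ge0$ on $(0,\infty)$, with $\Sigma(\omega)=0$ and $\vartheta_0>0$. The function $\Sigma$ is odd and positive near $0^+$, so it cannot be periodic. Hence $\sin(\omega D)$ is not almost surely zero, and in particular $\varphi(\omega)\ne1$.

The right side of (23) therefore tends to zero as $\varsigma\to0$, and Fatou's lemma gives $I\equiv0$. By (23), $\mathbb E[e^{-\varsigma D}\sin\omega D]=0$ for all $\varsigma>0$. Uniqueness of the Laplace transform gives $\sin(\omega D)=0$ almost surely, a contradiction.

**Short gaps are rare.** Suppose that $\liminf_{t\downarrow0}\mathbb P(D\le t)/t=0$. Fix $K$, as small as required, with $K'\le0$ on $[-1,\infty)$ and $K'<0$ on $[0,1]$. Fix $d_0>0$ with $\mathbb P(d_0\le D\le1)>0$. For $t<d_0$, take $b(s)=t^{-1/2}b_1(s/t)$, where $b_1\in C_c^\infty((-1,0))$ and $\int b_1^2=1$. The constants below do not depend on $t$.

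At speed $\sigma=1$, we have $Y_0=0$ unless $s>-t$. So the term in $K'$ contributes non-negatively to (16). On the event $\{d_0\le D_0\le1,\ D_{-1}\ge d_0\}$,
$$Y_0=-A(D_0)\,b(s-D_0)\qquad\text{for }s\in(D_0-t,D_0).$$
The expected contribution of this term is thus at least a constant $c>0$.

The term in $b'$ vanishes unless $D_0\le t$. We have $\int|b'|\le Ct^{-1/2}$ and $|Y_0|\le Ct^{-1/2}e^{CM_{-1}}$, where $M_{-1}$ is independent of $D_0$. Therefore
$$F(1)\ge c-C\,\mathbb P(D\le t)/t,$$
which is positive for a suitable $t$. ∎

### A.3 Proof of Lemma 10

We apply (4) to $f(x)=\lambda x^2/2$ with $\lambda\in[\mu,L]$. If $\beta=0$, the method is gradient descent and $r\le\min(1,4\kappa)$, so both assertions hold.

Let $\beta>0$. Put $e_0=\mathbb E[e^{-aD}]$ and $e_1=\mathbb E[h(D)]=(1-e_0)/a\le1$. At each tick, the mean of $(x,v)$ is multiplied by
$$\begin{pmatrix}1-\gamma\lambda&(1-\gamma\lambda)e_1\\-\beta\lambda&e_0-\beta\lambda e_1\end{pmatrix}.$$
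For $\gamma\lambda\ne1$, both off-diagonal entries are non-zero. Both eigenvalues then appear in the sequence $\mathbb E[\tilde x_k]$ started from rest. By Jensen's inequality and (4), they have modulus at most $\sqrt{1-r}\le1-r/2$. By continuity, this holds for all $\lambda\in[\mu,L]$.

At $\lambda=L$, the characteristic polynomial is non-negative at $-1$, which reads $(1+e_0)(2-\gamma L)\ge\beta Le_1$. Hence $\gamma L\le2$ and $\beta Le_1\le4$.

At $\lambda=\mu$, write the eigenvalues as $1-u_1$ and $1-u_2$. Then
$$|u_1|,|u_2|\ge r/2,\qquad u_1u_2=\mu e_1(\gamma a+\beta),\qquad u_1+u_2\ge ae_1.$$
It follows that
$$r^2\le4\mu e_1(\gamma a+\beta)\le24\kappa,\qquad r\le4\mu(\gamma+\beta/a).$$

If $r\ge16\kappa$, the second inequality gives $a\le8\mu\beta/r$. The first then gives $r^2\le8\mu\beta$. These imply the last two bounds of the lemma.

Finally, $1-e_0=ae_1\le32\kappa/r$. If $r/\kappa$ is large enough, this forces $a$ to be so small that $e_1\ge4/5$. Then $\beta L\le5$ and $(\gamma+\beta)L\le7$. ∎

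## References

S. Asmussen. *Applied Probability and Queues*. Springer, second edition, 2003.

M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

E. Gbaguidi and J. Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965, 2026.

B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

J. Hermant, J.-F. Aujol, C. Dossal and A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. Preprint, 2024.

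J. Hermant, J.-F. Aujol, C. Dossal, L. Huang and A. Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533, 2025.

J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre and I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.

O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh and A. Gasnikov. Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle. arXiv:2611.04597, 2026.

H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

J. C. H. Lee and P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

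A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 1997.

J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.
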